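\documentclass[sort&compress,times,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spr}{\mathrm{r}}
\newcommand{\ress}{\mathrm{r}_{\rm ess}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\begin{frontmatter}

\title{Robustness Criteria for Infinite-dimensional Sampled-data Systems
beyond Desch-Schappacher Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which unbounded perturbations preserve the exponential stability of a sampled-data system on a complex Banach space, with an unbounded control operator $B$ and a bounded feedback operator $F$. The perturbations are assumed to tend to zero in norm as operators into the extrapolation space and to yield semigroups with a common bound on $[0,1]$. If $BF$ is compact, then a decay rate is preserved with uniform constants if and only if the limiting distance between the perturbed and nominal semigroups decays at a greater rate. This distance need not vanish. Small sampling jitter is then tolerated too, and on Hilbert spaces the condition is equivalent to a resolvent bound at high frequencies. For a stabilizable system on a Hilbert space, all stabilizing pairs $(B,F)$, compact or not, remain stabilizing if and only if the semigroups converge in norm at the sampling period. The results contain the known theorem for Desch-Schappacher perturbations and also apply to a string with uncertain density.
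\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $X$ and $U$ be complex Banach spaces. This paper deals with the sampled-data system
\begin{equation}
\label{eq:plant}
\left\{
\begin{aligned}
\dot x(t) &= (A+D_c)x(t)+Bu(t), \quad t\geq 0;\qquad x(0)=x^0\in X\\
u(t) &= Fx(t_k),\quad t_k\leq t<t_{k+1},~k=0,1,2,\dots
\end{aligned}
\right.
\end{equation}
Here $A$ generates a strongly continuous semigroup $(T(t))_{t\geq0}$ on $X$ with extrapolation space $X_{-1}$, and $B\in\LL(U,X_{-1})$, $F\in\LL(X,U)$. Unless stated otherwise, $t_k=k\tau$ for a fixed $\tau>0$. The perturbations $D_c\in\LL(X,X_{-1})$ tend to zero as $c\downarrow0$, and $c=0$ refers to the nominal system. We assume that the sums $A+D_c$ generate semigroups $(T_c(t))_{t\geq0}$ with a common bound on $[0,1]$; precise definitions are in Section~\ref{sec:prelim}. The question is when the exponential stability of the nominal system carries over to all small $c>0$.

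The closest earlier result is due to Wakaiki \cite{Wakaiki2021}: stability, with any prescribed rate below the nominal one, is preserved if $D_c=cD$ and $D$ is a Desch-Schappacher perturbation. For bounded $B$, Wakaiki and Yamamoto \cite{WY2020} had treated Miyadera-Voigt perturbations and relatively bounded perturbations of analytic semigroups. Lipschitz nonlinearities are studied in \cite{WS2022,KM2025}. Robustness with respect to fast sampling, which is a different problem, is the subject of \cite{RT2002,LRT2003}. Lyapunov criteria for aperiodic sampling with a fixed generator can be found in \cite{BFP2026}.

The proofs in \cite{Wakaiki2021,WY2020} show that $T_c(t)\to T(t)$ in operator norm, uniformly on $[0,\tau]$. This fails for some of the simplest modelling errors. An arbitrarily small error in the propagation speed of a wave equation, for instance, shifts the phase of the high modes by a large amount. We therefore work with the limiting distance and its decay rate,
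\begin{equation}
\label{eq:delta}
\delta(t):=\limsup_{c\downarrow0}\|T_c(t)-T(t)\|,\qquad
\omega_\infty:=\liminf_{t\to\infty}\frac{-\log\delta(t)}{t},
\end{equation}
where $\log0:=-\infty$. In the setting of \cite{Wakaiki2021}, one has $\delta\equiv0$ and $\omega_\infty=\infty$.

Our purpose is to replace the Desch-Schappacher hypothesis by conditions that are also necessary. The answer depends on whether $BF\in\LL(X,X_{-1})$ is compact, as it is whenever $\dim U<\infty$.
\begin{itemize}
\item Let $BF$ be compact and let the nominal decay rate be greater than $\omega$. This property is preserved with constants independent of $c$ if and only if $\omega<\omega_\infty$. The criterion involves neither $B$, $F$, nor $\tau$. When it holds, small jitter of the sampling times is harmless. On Hilbert spaces it is equivalent to a resolvent bound at high frequencies (Theorem~\ref{thm:compact}).
\item If $\omega>\omega_\infty$ and $0<\dim U<\infty$, then a generic pair $(B,F)$ with nominal rate greater than $\omega$ loses this rate for arbitrarily small $c$, even when the constants may depend on $c$ (Theorem~\ref{thm:generic}).
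\item Without compactness, $\delta(\tau)=0$ is sufficient. If $X$ is a Hilbert space, the nominal system is stabilizable, and $\delta(\tau)>0$, then some pair $(B,F)$ drives every nominal solution to zero in two periods and yet gives an unstable system for arbitrarily small $c$ (Theorem~\ref{thm:general}).
\end{itemize}

Several tools are borrowed. The use of the resolvent to remove the unboundedness of $B$ and $D_c$ comes from \cite{LRT2003,Wakaiki2021}. Compactness of the feedback plays a central role in \cite{Gibson1980,LRT2003}. That compact factors can compensate for a lack of norm convergence is a classical principle of spectral approximation \cite{Anselone1971}; see also \cite{KL1999,Boegli}. The necessity proofs rest on a Baire category argument and on a gliding hump construction.

Section~\ref{sec:prelim} introduces the perturbations and the solution of \eqref{eq:plant}. The main results are stated and proved in Section~\ref{sec:main}. In Section~\ref{sec:examples}, they are applied to a boundary controlled string with uncertain density, to analytic semigroups, and to a block diagonal system.

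\paragraph*{Notation}
We write $\LL(X,Y)$ for the bounded linear operators from $X$ to $Y$, $\LL(X)$ for $\LL(X,X)$, and $\mathbb{Z}_+:=\mathbb{N}\cup\{0\}$. The domain, spectrum and resolvent set of an operator $A$ are $\dom(A)$, $\sigma(A)$ and $\varrho(A)$. The spectral radius and the essential spectral radius of $Z\in\LL(X)$ are $\spr(Z)$ and $\ress(Z)$. Integrals of operator-valued functions are taken in the strong sense.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Well-posed families of perturbations}
The space $X_{-1}$ is obtained by completing $X$ in the norm $\|(\lambda I-A)^{-1}x\|$, where $\lambda\in\varrho(A)$. The semigroup extends to $X_{-1}$, and the generator $A_{-1}$ of the extension has domain $X$; see \cite[Section~II.5]{EN2000}.

\begin{definition}
\label{def:family}
A family $(D_c)_{0<c\leq c_0}$ in $\LL(X,X_{-1})$ is \emph{well posed} if
\begin{enumerate}
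\item[(P1)] $\|D_c\|_{\LL(X,X_{-1})}\to0$ as $c\downarrow0$;
\item[(P2)] the part $A_c$ of $A_{-1}+D_c$ in $X$ generates a strongly continuous semigroup $(T_c(t))_{t\geq0}$, and $\sup\{\|T_c(t)\|:0<c\leq c_0,~0\leq t\leq1\}<\infty$.
\end{enumerate}
\end{definition}

If $D$ is a Desch-Schappacher perturbation, then $(cD)_{0<c\leq1}$ is well posed and $\delta\equiv0$, by \cite[Theorem~2.1 and Lemma~3.4]{Wakaiki2021}.

Throughout Sections~\ref{sec:prelim} and \ref{sec:main}, a well-posed family is fixed. We put $D_0:=0$, usually omit the index $c=0$, and decrease $c_0$ when convenient. By (P2), there are $M_0\geq1$ and $\mu\geq0$ such that $\|T_c(t)\|\leq M_0e^{\mu t}$ for all $c$ and $t$. Fix $\lambda>\mu$ and set
\[
R_c:=(\lambda I-A_c)^{-1},\qquad R_{-1}:=(\lambda I-A_{-1})^{-1},\qquad N_c:=R_{-1}D_c\in\LL(X).
\]
Since $\|N_c\|\to0$, we may assume that $\|N_c\|\leq1/2$. Then $\Lambda_c:=(I-N_c)^{-1}\to I$ in norm. The operator $\lambda I-A_{-1}-D_c=(\lambda I-A_{-1})(I-N_c)$ is an isomorphism from $X$ onto $X_{-1}$ with inverse $\Lambda_cR_{-1}$. Hence
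\begin{equation}
\label{eq:Rc}
R_c=\Lambda_cR,\qquad \lim_{c\downarrow0}\|R_c-R\|=0.
\end{equation}
In particular, $X_{-1}$ is also the extrapolation space of $A_c$, and $(A_c)_{-1}=A_{-1}+D_c$.

Define
\[
G_c(t):=(\lambda I-A_c)\int_0^tT_c(s)\,\mathrm{d}s=I-T_c(t)+\lambda\int_0^tT_c(s)\,\mathrm{d}s\in\LL(X).
\]
This operator commutes with $R_c$ and satisfies
\begin{equation}
\label{eq:TG}
T_c(t)-I=G_c(t)(\lambda R_c-I).
\end{equation}

\begin{lemma}
\label{lem:conv}
The following statements hold for every $t\geq0$.
\begin{enumerate}
\item[(a)] $\|R_c^2G_c(t)-R^2G(t)\|\to0$ as $c\downarrow0$.
\item[(b)] If $c_n\to0$ and $0\leq h_n\to t$, then $T_{c_n}(h_n)\to T(t)$ and $G_{c_n}(h_n)\to G(t)$ strongly.
\item[(c)] $\|G_c(t)-G(t)\|\to0$ as $c\downarrow0$ if and only if $\delta(t)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating $s\mapsto T_c(t-s)R_cT(s)Rx$ gives the identity
\[
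R_c\big(T_c(t)-T(t)\big)R=\int_0^tT_c(t-s)(R_c-R)T(s)\,\mathrm{d}s,
\]
familiar from the Trotter-Kato theorem \cite[Section~3.4]{Pazy1983}. Together with \eqref{eq:Rc}, it shows that $\|R_c^2T_c(t)-R^2T(t)\|\to0$ uniformly for $t$ in bounded intervals. This proves (a). It also shows that $T_c(t)x\to T(t)x$ locally uniformly in $t$, first for $x\in\dom(A^2)$ and then, by density and (P2), for all $x\in X$. This proves (b). The ``only if'' part of (c) follows from \eqref{eq:TG}. Applying \eqref{eq:TG} twice, we get
\[
G_c(t)=(I+\lambda R_c)\big(I-T_c(t)\big)+\lambda^2R_c^2G_c(t),
\]
so the ``if'' part follows from (a).
\end{proof}

\subsection{Solutions and robustness}
Let $0=t_0<t_1<\cdots$ and $t_k\to\infty$. As in \cite{Wakaiki2021}, the solution of \eqref{eq:plant} is the continuous $X$-valued function that satisfies the differential equation in $X_{-1}$ on each sampling interval. Since $Bu=(\lambda I-(A_c)_{-1})\Lambda_cR_{-1}Bu$, we have $\int_0^t(T_c)_{-1}(s)B\,\mathrm{d}s=G_c(t)\Lambda_cR_{-1}B$. The solution is therefore given by
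\begin{equation}
\label{eq:solution}
x(t_k+t)=\Delta_c(t)x(t_k),\quad 0\leq t\leq t_{k+1}-t_k,\qquad
\Delta_c(t):=T_c(t)+G_c(t)K_c,
\end{equation}
where $K_c:=\Lambda_cR_{-1}BF\in\LL(X)$. Note that $K_c\to K=R_{-1}BF$ in norm, and that $K$ is compact exactly when $BF\in\LL(X,X_{-1})$ is compact. The operators $\Delta_c(t)$ are bounded uniformly in $c$ and locally uniformly in $t$.

Put $J_c:=G_c(\tau)\Lambda_c$. By \eqref{eq:Rc}, $\lambda R_c-I=\Lambda_c(\lambda R-I+N_c)$. Thus \eqref{eq:TG} yields
\begin{equation}
\label{eq:J}
T_c(\tau)=I+J_c(\lambda R-I+N_c),\qquad
\Delta_c(\tau)=T_c(\tau)+J_cK.
\end{equation}

\begin{definition}
\label{def:robust}
Let $\omega\in\mathbb{R}$ and $t_k=k\tau$. For fixed $c$, the system \eqref{eq:plant} has \emph{decay rate greater than $\omega$} if, for some $M\geq1$ and $\widetilde\omega>\omega$,
\begin{equation}
\label{eq:decay}
\|x(t)\|\leq Me^{-\widetilde\omega t}\|x^0\|\qquad\forall x^0\in X,~\forall t\geq0.
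\end{equation}
The pair $(B,F)$ is \emph{robust at rate $\omega$} if there is $c^*>0$ such that this holds for each $c\in[0,c^*]$. It is \emph{uniformly robust at rate $\omega$} if, in addition, $M$ and $\widetilde\omega$ can be chosen independently of $c$.
\end{definition}

Exponential stability is the case $\omega=0$. Negative $\omega$ is allowed because it occurs in one proof. By \eqref{eq:solution}, the decay rate is greater than $\omega$ if and only if $\spr(\Delta_c(\tau))<e^{-\omega\tau}$. The conclusion of \cite[Theorem~3.1]{Wakaiki2021} is robustness at rate $\omega$.

\subsection{Spectral facts}
We use the following standard results.
\begin{enumerate}
\item[(F1)] Compact perturbations of $Z\in\LL(X)$ do not change $\ress(Z)$. For $r>\ress(Z)$, the set $\{z\in\sigma(Z):|z|\geq r\}$ is finite \cite[Paragraph~IV.1.20]{EN2000}. Every neighborhood of an isolated point of $\sigma(Z)$ meets the spectrum of all operators close enough to $Z$ in norm \cite[Theorem~IV.3.16]{Kato1995}.
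\item[(F2)] If $\ress(T(\tau))<e^{-\omega\tau}$, then there are $\omega_1>\omega$ and $M_1\geq1$ with the following properties. The line $\re s=-\omega_1$ lies in $\varrho(A)$, the part $\Sigma$ of $\sigma(A)$ to its right is finite, the spectral projection $P$ of $\Sigma$ has finite rank, and $\|T(t)(I-P)\|\leq M_1e^{-\omega_1t}$ for $t\geq0$ \cite[Proposition~IV.2.10, Corollary~IV.2.11 and Theorem~V.3.1]{EN2000}.
\item[(F3)] (Gearhart-Pr\"uss) A strongly continuous semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on the open right half-plane \cite[Theorem~V.1.11]{EN2000}.
\end{enumerate}

\section{Robustness criteria for exponential stability}
\label{sec:main}
We first state the three main results. In each of them, $(D_c)$ is a well-posed family, $\tau>0$, and $\delta$ and $\omega_\infty$ are given by \eqref{eq:delta}.

\begin{theorem}
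\label{thm:compact}
Let $B\in\LL(U,X_{-1})$ and $F\in\LL(X,U)$ be such that $BF\in\LL(X,X_{-1})$ is compact. Assume that the nominal system has decay rate greater than $\omega\in\mathbb{R}$. Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] The pair $(B,F)$ is uniformly robust at rate $\omega$.
\item[(ii)] There exist $c^*>0$, $\varepsilon\in(0,\tau)$, $M\geq1$ and $\widetilde\omega>\omega$ such that \eqref{eq:decay} holds for all $c\in[0,c^*]$ and all sampling sequences with $|t_{k+1}-t_k-\tau|\leq\varepsilon$ for $k\in\mathbb{Z}_+$.
\item[(iii)] $\omega<\omega_\infty$.
\item[(iv)] $\liminf_{t\to\infty}e^{\omega t}\delta(t)<1$.
\end{enumerate}
They imply the next statement, and they are equivalent to it if $X$ is a Hilbert space.
\begin{enumerate}
\item[(v)] There exist $c_1,\eta_1>0$ such that $(sI-A_c)^{-1}$ exists and is uniformly bounded for $0<c\leq c_1$, $\re s\geq-\omega$ and $|\im s|\geq\eta_1$.
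\end{enumerate}
\end{theorem}

Thus, for compact $BF$, the supremum of the uniformly robust rates is exactly
\[
\min\big\{-\tau^{-1}\log\spr(\Delta(\tau)),~\omega_\infty\big\}.
\]
The next theorem shows that, generically, giving up uniformity does not lead past $\omega_\infty$.

\begin{theorem}
\label{thm:generic}
Let $0<\dim U<\infty$ and $\omega>\omega_\infty$. Let $\mathcal{O}\subset\LL(U,X_{-1})\times\LL(X,U)$ be the open set of pairs $(B,F)$ for which the nominal system has decay rate greater than $\omega$. Then the pairs that are robust at rate $\omega$ form a meagre subset of $\mathcal{O}$.
\end{theorem}

\begin{theorem}
\label{thm:general}
\begin{enumerate}
\item[(a)] Let $\delta(\tau)=0$, $B\in\LL(U,X_{-1})$ and $F\in\LL(X,U)$. If the nominal system has decay rate greater than $\omega$, then $(B,F)$ is uniformly robust at rate $\omega$.
\item[(b)] Let $X$ be a Hilbert space and $\delta(\tau)>0$. Assume that the nominal system is exponentially stable for some choice of $U$, $B$ and $F$. Then, for each $z\in\mathbb{C}\setminus\{1\}$, there exist $B\in\LL(X,X_{-1})$ and $c_j\downarrow0$ such that, with $U=X$ and $F=I$, one has $\Delta(\tau)^2=0$ while $z$ is an eigenvalue of $\Delta_{c_j}(\tau)$ for every $j$.
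\end{enumerate}
\end{theorem}

Theorem~\ref{thm:general}(a) contains \cite[Theorem~3.1]{Wakaiki2021}. The rest of this section is devoted to the proofs.

\subsection{Compact feedback}
The first lemma transfers a decay estimate between two families of operators whose difference converges to a compact operator.

\begin{lemma}
\label{lem:transfer}
Let $Z,C\in\LL(X)$, $M\geq1$ and $\theta>0$. Assume that $C$ is compact and that $\|Z^k\|\leq M\theta^k$ for $k\in\mathbb{Z}_+$. Let $Y_{n,l},Z_{n,l}\in\LL(X)$, $n,l\in\mathbb{N}$, be such that, for each $l$ and as $n\to\infty$,
\[
Z_{n,l}\to Z\text{ strongly},\quad
\|Z_{n,l}-Y_{n,l}-C\|\to0,\quad
\limsup_{n\to\infty}\|Y_{n,l}\cdots Y_{n,1}\|\leq M\theta^l.
\]
Then
\begin{equation}
\label{eq:transfer}
\limsup_{n\to\infty}\|Z_{n,k}\cdots Z_{n,1}\|\leq M\theta^k+kM^2\|C\|\theta^{k-1}\qquad\forall k\in\mathbb{N}.
\end{equation}
\end{lemma}
\begin{proof}
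With empty products equal to $I$, telescoping gives
\[
Z_{n,k}\cdots Z_{n,1}=Y_{n,k}\cdots Y_{n,1}
+\sum_{l=1}^k\big[Z_{n,k}\cdots Z_{n,l+1}(Z_{n,l}-Y_{n,l})\big]Y_{n,l-1}\cdots Y_{n,1}.
\]
The products $Z_{n,k}\cdots Z_{n,l+1}$ are bounded in $n$ and converge strongly to $Z^{k-l}$, hence uniformly on compact sets. Since $C$ is compact, the operator in brackets converges in norm to $Z^{k-l}C$. So the norm of each term in the sum has upper limit at most $M^2\|C\|\theta^{k-1}$.
\end{proof}

Assume now the hypotheses of Theorem~\ref{thm:compact}. Since $\Delta(\tau)-T(\tau)=G(\tau)K$ is compact, $\ress(T(\tau))<e^{-\omega\tau}$. Let $\omega_1$, $M_1$, $\Sigma$ and $P$ be as in (F2). Take $\eta>|\omega_1|$ so large that $\Sigma$ lies in the interior of the rectangle
\[
\Omega_\eta:=\{s\in\mathbb{C}:-\omega_1\leq\re s\leq\eta,~|\im s|\leq\eta\}.
\]
By \eqref{eq:Rc} and the formula $(sI-A_c)^{-1}=R_c(I-(\lambda-s)R_c)^{-1}$, every compact subset of $\varrho(A)$ lies in $\varrho(A_c)$ for small $c$, and the resolvents converge in norm uniformly on it. Hence the spectral projections
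\[
P_c:=\frac{1}{2\pi i}\int_{\partial\Omega_\eta}(sI-A_c)^{-1}\,\mathrm{d}s
\]
are defined for small $c$ and converge to $P$ in norm. For the same reason, any two admissible values of $\eta$ give the same $P_c$ for small $c$. Put $\widetilde T_c(t):=T_c(t)(I-P_c)$. We shall compare each of (i)--(v) with the following property:
\begin{enumerate}
\item[(S)] There exist $c_2>0$, $M_2\geq1$ and $\omega_2>\omega$ such that $\|\widetilde T_c(t)\|\leq M_2e^{-\omega_2t}$ for all $c\in[0,c_2]$ and $t\geq0$.
\end{enumerate}
Since $\widetilde T_c(t+s)=\widetilde T_c(t)\widetilde T_c(s)$, it follows from (P2) that (S) holds as soon as
\begin{equation}
\label{eq:onetime}
\limsup_{c\downarrow0}\|\widetilde T_c(t_*)\|<e^{-\omega t_*}\qquad\text{for some }t_*>0.
\end{equation}

\begin{lemma}
\label{lem:S}
Under the hypotheses of Theorem~\ref{thm:compact}, the statements (S), (iii) and (iv) are equivalent and imply (v). If $X$ is a Hilbert space, then (v) implies (S).
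\end{lemma}
\begin{proof}
1.~Since $P$ is compact and $\|P_c-P\|\to0$, Lemma~\ref{lem:conv}(b) gives $\|T_c(t)P_c-T(t)P\|\to0$. Therefore
\[
\Big|\limsup_{c\downarrow0}\|\widetilde T_c(t)\|-\delta(t)\Big|\leq\|T(t)(I-P)\|\leq M_1e^{-\omega_1t}.
\]
This shows that (S) implies (iii) and that (iv) implies \eqref{eq:onetime}. Clearly (iii) implies (iv).

2.~Assume (S) and let $X_c:=\ker P_c$. For $\re s\geq-\omega$, the resolvent of $A_c|_{X_c}$ is bounded by $M_2/(\omega_2-\omega)$. By the contour integral, the operators $P_c$ and $A_cP_c$ are bounded uniformly for small $c$. So the resolvent of $A_c|_{P_cX}$ has norm at most $1$ when $|s|\geq1+\sup_c\|A_cP_c\|$. These two bounds give (v).

3.~Let $X$ be a Hilbert space and assume (v). Choose $\eta\geq\max\{\eta_1,\lambda\}$. For small $c$, say $0<c\leq c_2$, the operator $A_c|_{X_c}$ has no spectrum in $\Omega_\eta$. By the maximum principle, its resolvent is bounded there by $\max_{s\in\partial\Omega_\eta}\|(sI-A_c)^{-1}\|$, and hence uniformly in $c$. On the rest of the half-plane $\re s\geq-\omega$, a uniform bound is provided by (v) if $|\im s|\geq\eta$, and by $M_0/(\lambda-\mu)$ if $\re s\geq\eta$.

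By (P2), $\bigoplus_{0<c\leq c_2}e^{\omega t}T_c(t)|_{X_c}$ is a strongly continuous semigroup on the Hilbert direct sum of the spaces $X_c$. The resolvent of its generator is the direct sum of the resolvents, so it is bounded on the right half-plane. Now (F3) gives (S). (For uniform versions of (F3) of this kind, see \cite{LZ1994}.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Clearly (ii) implies (i). By Lemma~\ref{lem:S}, it remains to prove that (S) implies (ii) and that (i) implies (S). The operator $C:=T(\tau)P+G(\tau)K$ is compact. If $c_n\to0$ and $h_n\to\tau$, then Lemma~\ref{lem:conv}(b) and the compactness of $P$ and $K$ show that
\begin{equation}
\label{eq:difference}
\Delta_{c_n}(h_n)-\widetilde T_{c_n}(h_n)=T_{c_n}(h_n)P_{c_n}+G_{c_n}(h_n)K_{c_n}\to C\quad\text{in norm}.
\end{equation}
Moreover, $\Delta_{c_n}(h_n)\to\Delta(\tau)$ and $\widetilde T_{c_n}(h_n)\to T(\tau)(I-P)$ strongly.

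Assume (S). Choose $\theta$ with
\[
\max\{\spr(\Delta(\tau)),e^{-\omega_2\tau}\}<\theta<e^{-\omega\tau},
\]
and $M\geq M_2$ with $\|\Delta(\tau)^k\|\leq M\theta^k$ for all $k$. Fix $k\in\mathbb{N}$ and $\widetilde\omega>\omega$ such that the right-hand side of \eqref{eq:transfer} is less than $e^{-\widetilde\omega k\tau}$. We claim that, for some $c^*>0$ and $\varepsilon\in(0,\tau)$,
\begin{equation}
\label{eq:block}
\|\Delta_c(h_k)\cdots\Delta_c(h_1)\|\leq e^{-\widetilde\omega(h_1+\dots+h_k)}
\end{equation}
whenever $0\leq c\leq c^*$ and $|h_l-\tau|\leq\varepsilon$ for $1\leq l\leq k$. Otherwise, \eqref{eq:block} fails along sequences $c_n\to0$ and $h_{n,l}\to\tau$. Set $h_{n,l}:=\tau$ for $l>k$, and
\[
Z_{n,l}:=\Delta_{c_n}(h_{n,l}),\qquad Y_{n,l}:=\widetilde T_{c_n}(h_{n,l}).
\]
Then $Y_{n,l}\cdots Y_{n,1}=\widetilde T_{c_n}(h_{n,1}+\dots+h_{n,l})$. By (S) and \eqref{eq:difference}, Lemma~\ref{lem:transfer} applies with $Z=\Delta(\tau)$, and \eqref{eq:transfer} gives a contradiction. This proves the claim. To obtain (ii), group the sampling intervals into blocks of $k$, apply \eqref{eq:block} to each complete block, and use the uniform bound on $\Delta_c(t)$, $0\leq t\leq2\tau$, for the last, incomplete one.

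Assume (i), with constants $M$ and $\widetilde\omega$. We may suppose that $M\geq M_1$. Put $\theta:=e^{-\tau\min\{\widetilde\omega,\omega_1\}}$. For any $c_n\to0$, Lemma~\ref{lem:transfer} applies with
\[
Z_{n,l}:=\widetilde T_{c_n}(\tau),\qquad Y_{n,l}:=\Delta_{c_n}(\tau),\qquad Z:=T(\tau)(I-P),
\]
and $-C$ in place of $C$. Since $\theta<e^{-\omega\tau}$, we obtain \eqref{eq:onetime} with $t_*=k\tau$ for large $k$. Thus (S) holds.
\end{proof}

\subsection{Generic loss of the decay rate}
\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Put $r_0:=e^{-\omega\tau}$ and $S_c:=J_cR_{-1}B$. In this proof we write $T_c$ and $\Delta_c=T_c+S_cF$ for $T_c(\tau)$ and $\Delta_c(\tau)$. Every pair that is robust at rate $\omega$ belongs to one of the sets
\[
\mathcal{E}_m:=\{(B,F)\in\mathcal{O}:\spr(\Delta_c)\leq r_0\text{ for }0<c\leq c_0/m\},\qquad m\in\mathbb{N}.
\]
These sets are closed in $\mathcal{O}$. Indeed, let $(B,F)$ be a limit of points of $\mathcal{E}_m$ and let $0<c\leq c_0/m$. Since $\ress(\Delta_c)=\ress(T_c)$ does not depend on the pair, it is at most $r_0$. By (F1), a spectral point of $\Delta_c$ of modulus greater than $r_0$ would be isolated and would force $\spr(\Delta_c)>r_0$ for all nearby pairs, which is impossible.

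It remains to show that $\mathcal{E}_m$ has empty interior. Suppose that it contains a nonempty open set $\mathcal{V}$. Since $\mathcal{O}\neq\emptyset$, we have $\ress(T(\tau))<r_0$. By (F1), there are numbers $r_1>r_0$, arbitrarily close to $r_0$, such that $r_1\neq1$ and the circle $\Gamma:=\{z:|z|=r_1\}$ lies in $\varrho(T(\tau))$. Fix one of them.

1.~Let $(B,F)\in\mathcal{V}$. We use the rank-one argument from the theory of stability radii; cf.\ \cite{WH1994}. There is $\kappa>0$ such that $(B,F+f(\cdot)u)\in\mathcal{V}$ for all $u\in U$ and $f\in X^*$ with $\|u\|\leq1$ and $\|f\|\leq\kappa$. Let $|z|>r_0$, $0<c\leq c_0/m$ and $y:=(zI-\Delta_c)^{-1}S_cu$. Then $f(y)\neq1$ for all such $f$, since otherwise $z$ would be an eigenvalue of $\Delta_c+f(\cdot)S_cu$. By the Hahn-Banach theorem,
\begin{equation}
\label{eq:RS}
\|(zI-\Delta_c)^{-1}S_c\|\leq1/\kappa\qquad(|z|>r_0,~0<c\leq c_0/m).
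\end{equation}

2.~For the same pair, the holomorphic functions
\[
H_c(z):=I+F(zI-\Delta_c)^{-1}S_c\in\LL(U),\qquad|z|>r_0,
\]
are uniformly bounded by \eqref{eq:RS}. For large $|z|$, Lemma~\ref{lem:conv}(b) and the Neumann series show that $H_c(z)\to H_0(z)$ as $c\downarrow0$. By Vitali's theorem, the convergence is uniform on $\Gamma$. The factorization
\begin{equation}
\label{eq:factor}
zI-T_c=(zI-\Delta_c)\big(I+(zI-\Delta_c)^{-1}S_cF\big)
\end{equation}
shows that $zI-T_c$ is invertible if and only if $H_c(z)$ is, and in that case
\[
(zI-T_c)^{-1}J_cR_{-1}B=(zI-\Delta_c)^{-1}S_cH_c(z)^{-1}.
\]
By the choice of $r_1$, $H_0$ is invertible on $\Gamma$. Hence $\Gamma\subset\varrho(T_c)$ for small $c$, and
\begin{equation}
\label{eq:eachB}
\limsup_{c\downarrow0}\,\max_{z\in\Gamma}\|(zI-T_c)^{-1}J_cR_{-1}B\|<\infty.
\end{equation}

3.~The operators $B$ satisfying \eqref{eq:eachB} form a linear subspace with nonempty interior. So \eqref{eq:eachB} holds for all $B\in\LL(U,X_{-1})$. Every $x\in X$ has the form $R_{-1}Bu$. Therefore, for any $c_j\downarrow0$ and $z_j\in\Gamma$, the sequence $(z_jI-T_{c_j})^{-1}J_{c_j}$ is pointwise bounded, and hence bounded in norm. It follows that $(zI-T_c)^{-1}J_c$ is uniformly bounded for $z\in\Gamma$ and small $c$. By \eqref{eq:J},
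\[
(z-1)(zI-T_c)^{-1}=I+(zI-T_c)^{-1}J_c(\lambda R-I+N_c).
\]
Since $1\notin\Gamma$, the resolvents $(zI-T_c)^{-1}$ are uniformly bounded as well.

4.~Fix $(B,F)\in\mathcal{V}$. By \eqref{eq:RS}, \eqref{eq:factor} and Step~3,
\[
(zI-\Delta_c)^{-1}=\big(I+(zI-\Delta_c)^{-1}S_cF\big)(zI-T_c)^{-1}
\]
is bounded by a constant $L$ for $z\in\Gamma$ and small $c$. As $\spr(\Delta_c)<r_1$, Cauchy's formula gives $\|\Delta_c^k\|\leq Lr_1^{k+1}$ for all $k$. Thus $(B,F)$ is uniformly robust at every rate $\omega'$ with $e^{-\omega'\tau}>r_1$, and Theorem~\ref{thm:compact} yields $\omega'<\omega_\infty$. Letting $r_1\downarrow r_0$, we obtain $\omega\leq\omega_\infty$, a contradiction.
\end{proof}

\subsection{Arbitrary bounded feedback}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) By Lemma~\ref{lem:conv}(c), $\|\Delta_c(\tau)-\Delta(\tau)\|\to0$. Choose $k\in\mathbb{N}$ and $\widetilde\omega>\omega$ with $\|\Delta(\tau)^k\|<e^{-\widetilde\omega k\tau}$. The same inequality holds for $\Delta_c(\tau)$ when $c$ is small, and the assertion follows from \eqref{eq:solution}.

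(b) 1.~By \eqref{eq:J},
\begin{equation}
\label{eq:W}
\Delta_c(\tau)=I+J_c(W+N_c),\qquad W:=K+\lambda R-I.
\end{equation}
Every $W\in\LL(X)$ arises in this way, namely from $U=X$, $F=I$ and $B=(\lambda I-A_{-1})(W-\lambda R+I)$. So it suffices to construct $W$. For a stabilizing pair, $\Delta(\tau)-I$ is invertible. Hence, by \eqref{eq:W}, $J$ has a right inverse $J^+\in\LL(X)$.

Put $E_c:=J_c-J$. These operators are uniformly bounded. By Lemma~\ref{lem:conv}, $E_c\to0$ strongly, $\|R^2E_c\|\to0$, and $\limsup_{c\downarrow0}\|E_c\|>0$. Since $(R^2)^*$ has dense range, also $E_c^*\to0$ strongly.

2.~Choose $\varepsilon>0$, $c_j\downarrow0$ and a weakly convergent sequence of unit vectors $x_j$ with $\|E_{c_j}x_j\|\geq2\varepsilon$. We subtract the weak limit from $x_j$. Because $E_c\to0$ strongly, we may then assume that $x_j\rightharpoonup0$ and $\|E_{c_j}x_j\|\geq\varepsilon$. In particular, $X$ is infinite-dimensional and contains an orthonormal sequence $(e_j)$. Both $Jx_j$ and $E_{c_j}x_j$ tend weakly to zero. Passing to a subsequence of $(c_j,x_j)$ while keeping $(e_j)$ fixed, we can arrange that
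\[
\|E_{c_j}J^+e_j\|+|\langle Jx_j,e_j\rangle|+|\langle E_{c_j}x_j,e_j\rangle|\to0.
\]
Define
\begin{gather*}
v_j:=x_j+J^+e_j,\qquad y_j:=E_{c_j}v_j,\qquad p_j:=J_{c_j}v_j=Jx_j+e_j+y_j,\\
w_j:=(z-1)v_j-N_{c_j}p_j,\qquad g_j:=p_j+Jw_j=zp_j-(z-1)y_j-JN_{c_j}p_j.
\end{gather*}
All five sequences tend weakly to zero, and
\[
\langle p_j,e_j\rangle\to1,\qquad\langle y_j,e_j\rangle\to0,\qquad\liminf_{j\to\infty}\|y_j\|\geq\varepsilon.
\]
It follows that $\|ap_j+by_j\|$ is bounded below by a fixed positive multiple of $|a|+|b|$, for all $a,b\in\mathbb{C}$ and large $j$. Since $z\neq1$ and $\|N_{c_j}\|\to0$, the same is true with $g_j$ in place of $y_j$. In other words, there is $\kappa>0$ such that the Gram matrix of $(p_j,g_j)$ is at least $\kappa I$ for large $j$.

3.~By weak convergence, we can pass to a further subsequence along which the bound just obtained holds for all $j$ and
\[
|\langle\phi,\psi\rangle|\leq\kappa\,2^{-i-j-2}\qquad
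\text{for }\phi\in\{p_i,g_i,w_i\},~\psi\in\{p_j,g_j,w_j\},~i\neq j.
\]
By the Schur test, the Gram matrix of $(p_1,g_1,p_2,g_2,\dots)$ is then bounded and at least $\kappa I/2$, and the Gram matrix of $(w_j)$ is bounded. Thus the first sequence is a Riesz basis of its closed span, and $(w_j)$ is a Bessel sequence. The biorthogonal system provides a Bessel sequence $(q_j)$ with $\langle p_i,q_j\rangle$ equal to $1$ for $i=j$ and $0$ otherwise, and with $\langle g_i,q_j\rangle=0$ for all $i,j$. Hence
\[
Wx:=-J^+x+\sum_{j=1}^\infty\langle x,q_j\rangle(w_j+J^+p_j)
\]
defines a bounded operator, and $Wp_j=w_j$. By \eqref{eq:W},
\[
\Delta(\tau)=I+JW=\sum_{j=1}^\infty\langle\,\cdot\,,q_j\rangle g_j,
\]
so $\Delta(\tau)^2=0$. On the other hand, $p_j\neq0$ and
\[
\Delta_{c_j}(\tau)p_j=p_j+J_{c_j}(w_j+N_{c_j}p_j)=p_j+(z-1)J_{c_j}v_j=zp_j.\qedhere
\]
\end{proof}

\begin{remark}
The proofs of Lemma~\ref{lem:conv}, Theorem~\ref{thm:compact} and Theorem~\ref{thm:general}(a) use only the formula \eqref{eq:solution}, the bound in (P2), and the norm convergence of $R_c$ and $K_c$. These results therefore hold for all systems $\dot x=A_cx+B_cu$, $u(t)=F_cx(t_k)$, whose semigroups have a common bound on $[0,1]$ and for which $R_c\to R$ and $K_c:=(\lambda I-(A_c)_{-1})^{-1}B_cF_c\to K$ in norm. The extrapolation space may then depend on $c$. This covers the perturbations of \cite{WY2020}.
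\end{remark}

\section{Examples}
\label{sec:examples}
\subsection{Wave equation with uncertain density}
We consider a string of density $\rho_c$, damped at one end and controlled at the other:
\begin{equation}
\label{eq:wave}
\left\{
\begin{aligned}
\rho_c(\xi)w_{tt}(\xi,t)&=w_{\xi\xi}(\xi,t)+aw(\xi,t),&&0<\xi<1,~t\geq0\\
w_\xi(0,t)&=\gamma w_t(0,t),\qquad w_\xi(1,t)=u(t),&&t\geq0.
\end{aligned}
\right.
\end{equation}
Here $a\geq0$, $\gamma>0$, $\gamma\neq1$, and the real functions $\rho_c$ tend to $1$ in $L^\infty(0,1)$. Put
\[
\alpha:=\frac{1-\gamma}{1+\gamma},\qquad\omega_\gamma:=-\frac12\log|\alpha|>0.
\]
We take $x=(w,\rho_cw_t)\in X:=H^1(0,1)\times L^2(0,1)$, $U:=\mathbb{C}$, and
\begin{gather*}
A(w,m):=(m,w''+aw),\\
\dom(A):=\{(w,m)\in H^2\times H^1:w'(0)=\gamma m(0),~w'(1)=0\}.
\end{gather*}
Let $B\in\LL(\mathbb{C},X_{-1})$ be the control operator of the Neumann input at $\xi=1$; see \cite[Chapter~10]{TW2009}. Then \eqref{eq:wave} has the form \eqref{eq:plant} with
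\[
D_c=A_{-1}Q_c,\qquad Q_c(w,m):=\big(0,(\rho_c^{-1}-1)m\big),
\]
and $A_c=A(I+Q_c)$. For $\nu:=(1+a)/2$, the operator $A-\nu I$ generates a contraction semigroup. So does $(A-\nu I)(I+Q_c)$ with respect to the inner product $\langle(I+Q_c)\cdot,\cdot\rangle$; see \cite[Section~7.2]{JZ2012}. Since $\|Q_c\|\to0$, the family $(D_c)$ is well posed. By \eqref{eq:Rc}, each $A_c$ has compact resolvent.

\begin{proposition}
\label{prop:wave}
\begin{enumerate}
\item[(a)] If $\rho_c\to1$ in $W^{1,1}(0,1)$, then condition (v) of Theorem~\ref{thm:compact} holds for every $\omega\in[0,\omega_\gamma)$.
\item[(b)] If $a=0$ and $\rho_c\equiv(1+c)^{-1}$, then $\delta(t)\geq2e^{-\omega_\gamma t}$ for all $t>0$.
\item[(c)] There are Lipschitz functions $\rho_c$, converging uniformly to $1$, for which (v) fails for every $\omega\geq0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\re s\geq-\omega$, $|s|\geq1$, and $(sI-A_c)(w,m)=f=(f_1,f_2)$. Below, $L$ denotes constants independent of $s$, $f$ and small $c$. Put $v:=m/\rho_c$ and $y_\pm:=\sqrt{\rho_c}\,v\pm w'$. Then $w=(v+f_1)/s$ and
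\[
y_\pm'=\pm s\sqrt{\rho_c}\,y_\pm+g_\pm,\qquad
g_\pm:=(\sqrt{\rho_c})'v-\sqrt{\rho_c}\,f_1'\mp(aw+f_2).
\]
The boundary conditions become
\[
y_+(1)=y_-(1),\qquad y_-(0)=\alpha_cy_+(0),\qquad
\alpha_c:=\frac{\sqrt{\rho_c(0)}-\gamma}{\sqrt{\rho_c(0)}+\gamma}\to\alpha.
\]
Write $y=(y_+,y_-)$, $g=(g_+,g_-)$ and $\ell_c:=\int_0^1\sqrt{\rho_c}\,\mathrm{d}\xi$. Integrating $y_-$ from $0$ to $1$, and then $y_+$ from $1$ back to $0$, we get
\[
\big|(1-\alpha_ce^{-2s\ell_c})y_+(0)\big|\leq L\|g\|_{L^1},\qquad
\|y\|_{L^\infty}\leq L\big(|y_+(0)|+\|g\|_{L^1}\big).
\]
Since $|\alpha_c|e^{2\omega\ell_c}\to e^{2(\omega-\omega_\gamma)}<1$, it follows that
\[
\|y\|_{L^\infty}\leq L\|g\|_{L^1}\leq L\|f\|+L\big(\|\rho_c'\|_{L^1}+|s|^{-1}\big)\|y\|_{L^\infty}.
\]
For small $c$ and large $|s|$, the last term can be absorbed, and so $\|(w,m)\|\leq L\|f\|$. As $A_c$ has compact resolvent, this proves (v).

(b) Choose $\beta_c$ continuous in $c$ with $e^{2\beta_c}=\alpha_c$, and let $\beta_{c,n}:=\beta_c+i\pi n$ for $n\in\mathbb{N}$. Then
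\[
\phi_{c,n}(\xi):=\big(\beta_{c,n}^{-1},\sqrt{\rho_c}\big)\cosh\big(\beta_{c,n}(1-\xi)\big)
\]
is an eigenvector of $A_c$ with eigenvalue $s_{c,n}:=\sqrt{1+c}\,\beta_{c,n}$. We have $\|\phi_{0,n}\|\geq1$, $\re s_{0,n}=-\omega_\gamma$, and $\sup_n\|\phi_{c,n}-\phi_{0,n}\|\to0$. Take $n=n(c)$ with $tn(\sqrt{1+c}-1)\to1$. Then $e^{t(s_{c,n}-s_{0,n})}\to-1$, and hence
\[
\frac{\|(T_c(t)-T(t))\phi_{0,n}\|}{\|\phi_{0,n}\|}\to2e^{-\omega_\gamma t}.
\]

(c) We use resonant oscillating coefficients of the type employed in \cite{CZ2002}. With $n:=c^{-2}$ and $\zeta:=\xi-1/2$, define
\begin{align*}
\rho_c(\xi)&:=1+2c\sin(2n|\zeta|)-c^2\sin^4(n\zeta),\\
w(\xi)&:=\exp\Big(-\frac{|\zeta|}{2c}+\frac c4\sin(2n|\zeta|)\Big)\sin(n\zeta).
\end{align*}
Then $w\in C^2[0,1]$, and differentiation shows that $w''+n^2\rho_cw=0$. Let $\psi$ be smooth, compactly supported in $(0,1)$, and equal to $1$ on $[1/4,3/4]$. The vector $x_c:=(\psi w,in\rho_c\psi w)$ lies in $\dom(A_c)$, and
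\[
(inI-A_c)x_c=-(0,\,2\psi'w'+\psi''w+a\psi w).
\]
The terms containing $\psi'$ and $\psi''$ are $O(ne^{-1/(8c)})$. For small $c$, $\|x_c\|\geq n\|\psi w\|_{L^2}/2$, and $\|\psi w\|_{L^2}$ is bounded below by a positive multiple of $\sqrt c$. Hence $\|(inI-A_c)x_c\|/\|x_c\|\to0$, and (v) fails.
\end{proof}

Let $0\leq\omega<\omega_\gamma$, and let $F\in\LL(X,\mathbb{C})$ and $\tau>0$ give the nominal string a decay rate greater than $\omega$. By Proposition~\ref{prop:wave}(a) and Theorem~\ref{thm:compact}, this rate survives density errors that are small in $W^{1,1}$, together with small jitter. By (c), smallness in $L^\infty$ is not enough for uniform robustness, whatever $F$ and $\tau$ are.

For $a=0$, such an $F$ exists for every $\tau$. Indeed, the functional $\varphi(w,m):=\int_0^1m\,\mathrm{d}\xi+\gamma w(0)$ satisfies $\frac{\mathrm{d}}{\mathrm{d}t}\varphi(x(t))=u(t)$. So $F:=-\varphi/\tau$ gives $\varphi(x(t))=0$ and $u(t)=0$ for $t\geq\tau$. After that time, $w_t\pm w_\xi$ is multiplied by $\alpha$ every two time units.

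In case (b), $D_c=cD$ for a fixed $D$, but $\delta(t)>0$ for all $t>0$. Hence no positive multiple of $D$ is a Desch-Schappacher perturbation, and the result of \cite{Wakaiki2021} does not apply. For this family, all stabilizing pairs with compact $BF$ remain stabilizing for small $c$, whereas Theorem~\ref{thm:general}(b) yields a stabilizing pair that does not. So compactness cannot be dropped from Theorem~\ref{thm:compact}.

\subsection{Analytic semigroups and a block diagonal system}
Let $(T(t))_{t\geq0}$ be analytic and assume only (P1). On a shifted sector of half-angle greater than $\pi/2$, the operators $(sI-A_{-1})^{-1}$ are bounded in $\LL(X_{-1},X)$. For small $c$, the formula
\[
(sI-A_c)^{-1}=\big(I-(sI-A_{-1})^{-1}D_c\big)^{-1}(sI-A)^{-1}
\]
therefore gives $\|(sI-A_c)^{-1}-(sI-A)^{-1}\|\leq L\|D_c\|/(1+|s|)$ on this sector. Also, $\dom(A_c)=\Lambda_c\dom(A)$ is dense. Thus $A_c$ generates an analytic semigroup, and the contour integral representation yields (P2) and $\delta\equiv0$, as in \cite[Theorem~4.3]{WY2020}. Theorem~\ref{thm:general}(a) then applies to $D_c=cD$ for every $D\in\LL(X,X_{-1})$.

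For general semigroups, some condition is needed even if $D$ is compact and dissipative. On $X=\ell^2(\mathbb{N},\mathbb{C}^2)$, let
\[
A:=\bigoplus_{n=1}^\infty\left(in^2I+\begin{bmatrix}1&2\\-2&-2\end{bmatrix}\right),\qquad
D:=\bigoplus_{n=1}^\infty\begin{bmatrix}0&0\\0&-n\end{bmatrix}.
\]
Then $(T(t))_{t\geq0}$ is exponentially stable and $D\in\LL(X,X_{-1})$ is compact. The family $(cD)$ is well posed, with $\|T_c(t)\|\leq e^t$. The eigenvalues of the $n$th block of $A_c$ are $in^2+s$, where $(s-1)(s+2+cn)+4=0$. For each $c>0$, one root tends to $1$ as $n\to\infty$. Hence $\omega_\infty=-1$ and $\ress(T_c(\tau))=e^\tau$. No pair with compact $BF$ stabilizes the system for any $c>0$.

\section{Conclusion}
For well-posed families of perturbations, the robustness of a sampled-data system is governed by the limiting distance $\delta$ between the semigroups. If $BF$ is compact, uniform robustness depends only on the decay rate $\omega_\infty$ of $\delta$. For a stabilizable system on a Hilbert space, all stabilizing pairs are robust exactly when $\delta(\tau)=0$. We have not determined when nonuniform robustness holds at the borderline rate $\omega=\omega_\infty$, nor on which Banach spaces Theorem~\ref{thm:general}(b) remains true. Explicit lower bounds for $c^*$ are a further topic for study.

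\end{document}
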